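# Full Power and Proportional Fairness: The Solutions of Nash's Axioms on SINR Regions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nash's axioms single out proportional fairness when they are imposed on large families of convex or log-convex utility sets. We ask what they imply when imposed only on the signal-to-interference-plus-noise ratio (SINR) regions of wireless networks without self-interference. For linear networks with a total power constraint, and for fully coupled noise-free linear networks with at least three users, proportional fairness remains the only solution. Under individual power constraints, the noncooperative equilibrium, in which every user transmits at full power, also satisfies all four axioms. We determine all solutions in this case. On the family of all linear networks with $K\ge4$ users, there are exactly these two. For $K=3$, there are also three one-parameter families. On the family of all networks with continuously differentiable, strictly log-convex standard interference functions, there are exactly two solutions for every $K\ge3$. For both of these families, we also list all solutions without the symmetry axiom.**

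***Index Terms*—Interference functions, Nash bargaining, power control, proportional fairness, restricted domains.**

## I. Introduction

An operating point of an interference network is a compromise between $K\ge2$ users, indexed by $\mathcal K=\{1,\dots,K\}$. A common argument for the proportionally fair point is that no other choice satisfies the axioms of Nash [1]. The classical theorem needs convex utility sets, and SINR regions are in general not convex. Boche and Schubert [2], [3] addressed this by extending the theory to sets that are strictly convex on a logarithmic scale.

Uniqueness, however, is a property of a whole family of sets. The axioms compare outcomes on different sets, and Nash's proof uses an auxiliary symmetric set that contains the given one. A system designer has little reason to demand consistency with a set that no network under consideration can produce. We therefore ask what the axioms imply if every set in the comparison must be the region of a network.

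The answer depends on the type of power constraint. We first introduce the axioms and the network models.

### A. Nash's Axioms on a Family of Utility Sets

Inequalities, products $x\circ y$, quotients, powers and logarithms of vectors are componentwise. The unit vectors are $e_l$, the all-ones vector is $\mathbf 1$, and $\rho$ is the spectral radius. A set $\mathcal U\subset\mathbb R^K_{++}$ is *comprehensive* if $0<u'\le u\in\mathcal U$ implies $u'\in\mathcal U$. It is *symmetric* if it is invariant under all permutations of the coordinates.

Let $\mathcal D$ be a family of comprehensive sets that is closed under the scalings $\mathcal U\mapsto c\circ\mathcal U$, $c\in\mathbb R^K_{++}$. A *solution* on $\mathcal D$ assigns a point $\varphi(\mathcal U)\in\mathcal U$ to every $\mathcal U\in\mathcal D$. We use the axioms in the form of [2].

- *Weak Pareto optimality (WPO).* No $u\in\mathcal U$ satisfies $u>\varphi(\mathcal U)$.
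- *Symmetry (SYM).* If $\mathcal U$ is symmetric, then all components of $\varphi(\mathcal U)$ are equal.
- *Independence of irrelevant alternatives (IIA).* If $\mathcal U,\mathcal U'\in\mathcal D$ and $\varphi(\mathcal U)\in\mathcal U'\subseteq\mathcal U$, then $\varphi(\mathcal U')=\varphi(\mathcal U)$.
- *Scale transformation covariance (STC).* $\varphi(c\circ\mathcal U)=c\circ\varphi(\mathcal U)$.

*Definition 1:* A solution is *admissible* if it satisfies IIA and STC.

By an argument of Roth [4], admissible solutions are Pareto optimal. Indeed, let $u=\varphi(\mathcal U)\le u'\in\mathcal U$ and $c=u/u'$. Then $u\in c\circ\mathcal U\subseteq\mathcal U$, so $c\circ u=\varphi(c\circ\mathcal U)=u$, and $u'=u$.

The standard examples are the weighted Nash solutions [5]
$$\varphi^w(\mathcal U)=\arg\max_{u\in\mathcal U}\sum_k w_k\log u_k,\qquad w>0.\tag{1}$$
Equal weights give *proportional fairness* $\varphi^{\rm PF}$, in the terminology of [2], [6].

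### B. Wireless Utility Model

A *network* consists of interference-plus-noise functions $J_k:\mathbb R^K_{++}\to\mathbb R_{++}$ and individual power limits $\bar p>0$. Its SINRs and its region are
$$\gamma_k(p)=\frac{p_k}{J_k(p)},\qquad \mathcal U=\{\gamma(p):0<p\le\bar p\}.\tag{2}$$

*Definition 2:* A network is *linear* if $J(p)=\sigma+Vp$, where $\sigma>0$ and $V\ge0$ has zero diagonal. It is *smooth log-convex* if every $J_k$ has the following properties.

1. It is nondecreasing and bounded away from zero, and $J_k(\alpha p)<\alpha J_k(p)$ for $\alpha>1$ (a standard interference function [7]).
2. It is continuously differentiable and does not depend on $p_k$.
3. $\log J_k(e^s)$ is a strictly convex function of those $s_l$ on which it depends (cf. [2, Def. 10]).

For fixed $K$, the corresponding families of regions are denoted by $\mathcal D_{\rm lin}\subseteq\mathcal D_{\rm lc}$. All coupling patterns are allowed. We describe the coupling by the *share matrix*
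$$M_{kl}(p)=\frac{\partial\log J_k(p)}{\partial\log p_l},\tag{3}$$
whose $l$th column is written $m_l(p)$. In a linear network, $M_{kl}=V_{kl}p_l/J_k(p)$ is the fraction of $J_k$ caused by user $l$.

The regions of linear networks without individual limits have the well-known form
$$\mathcal S(W)=\{u>0:\rho(\operatorname{diag}(u)W)\le1\}.\tag{4}$$
The family $\mathcal D_\infty$ consists of the sets $\mathcal S(V)$ for which $V$ has zero diagonal and positive off-diagonal entries. This is the fully coupled linear case of the noise-free model of [2]. The family $\mathcal D_{\rm sum}$ consists of the regions $\mathcal S(V+\sigma\mathbf 1^T/P_{\rm tot})$ arising from a constraint $\|p\|_1\le P_{\rm tot}$, with $V,\sigma$ as in Definition 2.

### C. Problem Formulation and Contributions

Extensions of Nash's theorem have mostly enlarged the family $\mathcal D$. Boche and Schubert [2], [3] work with abstract strictly log-convex sets and give conditions under which the region of a network is such a set. Qin, Shi, and Tan [8] characterize the weighted Nash solutions on regular log-convex problems and show that this class cannot be enlarged. Zhou [9] and Peters and Vermeulen [10] treat general nonconvex sets. These results do not determine the solutions on a subfamily, where the axioms impose fewer conditions.

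Boche and Naik [11] study proportional fairness through additional axioms on powers and interference. Roemer [12] lets a solution depend on the underlying economic environment. Here the axioms are unchanged, and a solution sees only the utility set.

We address two questions.

1. *Uniqueness:* On which of the above families do the axioms force proportional fairness?
2. *Classification:* Where they do not, what are the other solutions?

One other solution is *full power*, $\varphi^{\rm full}(\mathcal U)=\gamma(\bar p)$. This is the dominant-strategy equilibrium of the game in which every user maximizes its own SINR. In wireless bargaining models, the competitive or full-power outcome often represents the failure of negotiations [13], [14]. Nevertheless, it satisfies all four axioms. The complete answer is as follows.

| Family | Users | Solutions satisfying WPO, SYM, IIA, STC |
|---|---|---|
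| $\mathcal D_\infty$ | $K\ge3$ | $\varphi^{\rm PF}$ |
| $\mathcal D_{\rm sum}$ | $K\ge2$ | $\varphi^{\rm PF}$ |
| $\mathcal D_{\rm lin}$, $\mathcal D_{\rm lc}$ | $K=2$ | $\varphi^{\rm PF}=\varphi^{\rm full}$ |
| $\mathcal D_{\rm lin}$ | $K=3$ | $\varphi^{\rm PF}$, $\varphi^{\rm full}$, and the rules $\psi^{l,\kappa}$ of Definition 3 with $\kappa\le1/4$ |
| $\mathcal D_{\rm lin}$ | $K\ge4$ | $\varphi^{\rm PF}$, $\varphi^{\rm full}$ |
| $\mathcal D_{\rm lc}$ | $K\ge3$ | $\varphi^{\rm PF}$, $\varphi^{\rm full}$ |

Section II treats the first two rows. Section III constructs the additional solutions. Section IV shows that every admissible solution on $\mathcal D_{\rm lin}$ limits each transmitter through a function of the interference it causes. Section V determines these functions and proves the main result, Theorem 4. Section VI extends the classification to $\mathcal D_{\rm lc}$.

## II. Uniqueness Without Individual Power Limits

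Nash's proof can be carried out within $\mathcal D_\infty$ and $\mathcal D_{\rm sum}$, because certain asymmetric networks have symmetric regions. Put $\chi=0$ for $\mathcal D_\infty$ and $\chi=1$ for $\mathcal D_{\rm sum}$. Let $P$ be the cyclic shift matrix, with $P_{k,k+1}=1$ and indices modulo $K$. For $0\le t<1$, define
$$C_t=c_t\big(P+tP^2+\dots+t^{K-2}P^{K-1}+\chi t^KI\big),\tag{5}$$
where $c_t\le1$ makes $C_t$ doubly stochastic.

*Lemma 1:* For $t>0$, the set $\mathcal S(C_t)$ is symmetric and belongs to the respective family.

*Proof:* Conjugation by $\operatorname{diag}(t,t^2,\dots,t^K)$ does not change the region. It turns $C_t$ into the matrix $T$ with entries $c_t/t$ above the diagonal, $c_tt^{K-1}$ below it, and $c_t\chi t^K$ on it. The diagonal entries are the smallest ones, so $\mathcal S(T)$ belongs to the family. All principal submatrices of $T$ of a given size are identical. Hence the characteristic polynomial of $\operatorname{diag}(u)T$ is symmetric in $u$. ■

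For $\chi=0$, the matrix $T$ models successive interference cancellation with a fixed residual fraction (cf. [15]). Matrices with equal principal minors of each size are studied in [16].

*Lemma 2:* Let $W$ be doubly stochastic with positive off-diagonal entries. If $\chi=0$, assume that $K\ge3$ and that the diagonal is zero. If $\chi=1$, assume that the diagonal is positive. Then $\mathbf 1$ is the unique maximizer of $\prod_ku_k$ on $\mathcal S(W)$, and $\mathcal S(W)\subseteq\mathcal S(C_t)$ for all small $t>0$.

*Proof:* See the Appendix. ■

*Theorem 1:* On $\mathcal D_\infty$ with $K\ge3$, and on $\mathcal D_{\rm sum}$ with $K\ge2$, proportional fairness is the unique solution satisfying WPO, SYM, IIA and STC.

*Proof:* Let $\mathcal S(W')$ belong to the family. Every positive entry of $W'$ lies on a positive generalized diagonal. By the Sinkhorn–Knopp theorem [17], $W=D_1W'D_2$ is therefore doubly stochastic for some positive diagonal matrices $D_1,D_2$. The set $\mathcal S(W)$ is a scaling of $\mathcal S(W')$. By Lemma 2, $\varphi^{\rm PF}$ is single-valued, so it satisfies the axioms.

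Conversely, WPO, SYM and Lemma 1 give $\varphi(\mathcal S(C_t))=\mathbf 1$. Lemma 2 and IIA give $\varphi(\mathcal S(W))=\mathbf 1=\varphi^{\rm PF}(\mathcal S(W))$. By STC, the two solutions agree on $\mathcal S(W')$. ■

## III. Additional Solutions Under Individual Power Limits

Individual limits give the region edges and a corner. Part 3 of the next lemma shows that these are inherited by any smaller region that touches them.

*Lemma 3:* Consider a smooth log-convex network.

1. $M(p)\ge0$ has zero diagonal and row sums less than one. The map $\Phi(s)=\log\gamma(e^s)$ is a $C^1$ diffeomorphism onto an open set. The set $\mathcal U$ is comprehensive, and $\log\mathcal U$ is convex.
2. Problem (1) has a unique maximizer. For $0<p\le\bar p$, it equals $\gamma(p)$ if and only if
$$w^Tm_l(p)\le w_l\ \text{ for all }l,\quad\text{with equality if }p_l<\bar p_l.\tag{6}$$
3. Let a second such network, marked by primes, satisfy $\mathcal U'\subseteq\mathcal U$. Let $\gamma'(p')=\gamma(p)$ for feasible $p',p$. If $p'_i<\bar p'_i$, then
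$$e_i-m'_i(p')\in\operatorname{span}\{e_l-m_l(p):p_l<\bar p_l\}.$$

*Proof:* 1) The function $\tau\mapsto\log J_k(e^\tau p)-\tau$ is convex and strictly decreasing, so its derivative is negative. This bounds the row sums. Hence the Jacobian $I-M$ of $\Phi$ is invertible. By [7], the map $p\mapsto u\circ J(p)$ has at most one fixed point, and it has one below $p$ if $u\le\gamma(p)$. Thus $\Phi$ is injective and $\mathcal U$ is comprehensive. Since the components of $\Phi$ are concave, $\log\mathcal U$ is convex.

2) The objective is concave in $s=\log p$. It tends to $-\infty$ when a feasible power tends to zero, so a maximizer exists. By strict convexity, two maximizers agree in every component on which some $J_k$ depends. All other components are at their limits. The Kuhn–Tucker conditions are (6).

3) For small $|\tau|$, the curve $\Phi'(\log p'+\tau e_i)$ lies in $\log\mathcal U$. Its preimage $s(\tau)$ under $\Phi$ is differentiable and satisfies $s(\tau)\le\log\bar p$. So $\dot s_l(0)=0$ whenever $p_l=\bar p_l$, and $e_i-m_i'(p')=(I-M(p))\dot s(0)$. ■

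For three users there is a further rule. Write $\pi(a)=\prod_i(1-a_i)$.

*Definition 3:* Let $\mathcal K=\{l,j,k\}$ and $0<\kappa<1$. In a linear network, the *protection rule* $\psi^{l,\kappa}$ lets users $j$ and $k$ transmit at full power. User $l$ uses the largest feasible power with $\pi(m_l(p))\ge\kappa$.

The product $\gamma_j\gamma_k=(p_j/J_k)(p_k/J_j)$ is nonincreasing in $p_l$, and for $p_l=0$ it is increasing in $p_j$ and $p_k$. Therefore, if $p_j=\bar p_j$ and $p_k=\bar p_k$, then
$$\gamma_j(p)\gamma_k(p)=\pi(m_l(p))\cdot\sup_{u\in\mathcal U}u_ju_k.\tag{7}$$
So the rule guarantees users $j$ and $k$ a fraction $\kappa$ of their best Nash product.

*Theorem 2:* The rules $\varphi^w$ and $\varphi^{\rm full}$ are admissible solutions on $\mathcal D_{\rm lc}$, and hence on $\mathcal D_{\rm lin}$. For $K=3$, every $\psi^{l,\kappa}$ is an admissible solution on $\mathcal D_{\rm lin}$.

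*Proof:* For $\varphi^w$, this follows from uniqueness of the maximizer. The other rules satisfy STC because scaling the functions $J_k$ does not change $M$.

For IIA, take two networks as in Lemma 3.3, where the rule chooses $p$ in the first. We show that it chooses $p'$ in the second. The case $\mathcal U'=\mathcal U$ also shows that the outcome depends only on the region.

If $p=\bar p$, the span in Lemma 3.3 is zero. Thus $p'=\bar p'$, which settles full power.

For $\psi^{l,\kappa}$, suppose that $p'_i<\bar p'_i$. Then $p_l<\bar p_l$, and $e_i-m_i'$ is a multiple of $e_l-m_l$. Each of these vectors has a unique entry of largest modulus, equal to one. Hence $i=l$, $m_l'=m_l$ and $\pi(m'_l)=\kappa$. So users $j$ and $k$ are at full power in the second network, and if user $l$ is not, its constraint is tight. If user $l$ is at full power, then (7) and $\mathcal U'\subseteq\mathcal U$ give $\pi(m_l')\ge\pi(m_l)\ge\kappa$. In both cases the rule chooses $p'$. ■

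*Example 1:* Let $J_1=1$, $J_2=J_3=1+p_1$ and $\bar p=(T,1,1)$, with $T>1$. Proportional fairness chooses $p_1=1$ and achieves the Nash product $1/4$. Full power achieves $T/(1+T)^2$, which tends to zero as $T\to\infty$.

## IV. Structure of Admissible Solutions

In this section and the next, $\varphi$ is an admissible solution on $\mathcal D_{\rm lin}$.

### A. Networks With One Interferer

Let $A_l=\{a\in[0,1)^K:a_l=0\}$. Let $A_l^+$ be the subset with $a_k>0$ for all $k\ne l$, regarded as an open cube in $\mathbb R^{K-1}$.

For $a\in A_l$ and $T>0$, consider the network with $J_k(p)=1-a_k+a_kp_l$, with $\bar p_l=T$, and with all other limits equal to one. Its region $\mathcal Z_l(a,T)$ is the comprehensive hull of the curve
$$z^a_l(t)=t,\qquad z^a_k(t)=\frac1{1-a_k+a_kt}\quad(k\ne l),\qquad 0<t\le T.\tag{8}$$
Define $t*a\in A_l$ by $(t*a)_k=ta_k/(1-a_k+ta_k)$. This operation multiplies all odds $a_k/(1-a_k)$ by $t$, and
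$$\mathcal Z_l(a,t)=z^a(t)\circ\mathcal Z_l(t*a,1).\tag{9}$$

*Definition 4:* The *acceptance set* and the *leakage function* of user $l$ are
$$\Lambda_l=\{a\in A_l:\varphi(\mathcal Z_l(a,1))=\mathbf 1\},\qquad g_l(a)=\frac1{\sup\{t>0:t*a\in\Lambda_l\}}.$$

*Lemma 4:* The function $g_l$ is finite, nonnegative and nondecreasing, and $g_l(t*a)=tg_l(a)$. Moreover,
$$\varphi(\mathcal Z_l(a,T))=z^a\big(\min\{T,1/g_l(a)\}\big).\tag{10}$$
In particular, $\Lambda_l=\{g_l\le1\}$.

*Proof:* If $a'\le a$, then $\mathcal Z_l(a',1)\subseteq\mathcal Z_l(a,1)$. By IIA, $\Lambda_l$ is closed downward. This gives monotonicity, and homogeneity holds by definition.

By Pareto optimality, $\varphi(\mathcal Z_l(a,T))=z^a(t_0)$ for some $0<t_0\le T$. IIA and (9) give $t_0*a\in\Lambda_l$. So $g_l(a)$ is finite and $t_0\le1/g_l(a)$. Suppose that $t_0<t<\min\{T,1/g_l(a)\}$. Then IIA gives $\varphi(\mathcal Z_l(a,t))=z^a(t_0)$, whereas $t*a\in\Lambda_l$ gives $\varphi(\mathcal Z_l(a,t))=z^a(t)$. This contradiction proves (10). ■

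As a function of the odds, $g_l$ thus satisfies the axioms A1–A3 for interference functions in [2]. Either $g_l\equiv0$, or $g_l>0$ on $A_l^+$. In the second case we say that user $l$ *yields*. Put
$$E_l=\{a\in A_l^+:g_l(a)=1\}.$$

Let $l$ yield, and use the logarithms of the odds as coordinates on $A_l^+$. Then $\log g_l$ is monotone, and adding a constant to all coordinates adds the same constant to $\log g_l$. So it is 1-Lipschitz in the maximum norm. We obtain three facts.

- **(F1)** $g_l$ is locally Lipschitz on $A_l^+$. In the new coordinates $E_l$ is a continuous graph over $\mathbf 1^\perp$, so it is homeomorphic to $\mathbb R^{K-2}$.
- **(F2)** By Rademacher's theorem and homogeneity, $g_l$ is differentiable at a dense set of points of $E_l$.
- **(F3)** No point of $\Lambda_l$ strictly exceeds a point of $E_l$ in all components $k\ne l$.

### B. Reduction to Leakage Functions

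*Theorem 3:* In a linear network, a feasible $p$ satisfies $\varphi(\mathcal U)=\gamma(p)$ if and only if
$$g_l(m_l(p))\le1\ \text{ for all }l,\quad\text{with equality if }p_l<\bar p_l.\tag{11}$$
In particular, $\Lambda_1,\dots,\Lambda_K$ determine $\varphi$.

*Proof:* Let $\varphi(\mathcal U)=\gamma(p)$. Varying only $p_l$ shows that
$$\gamma(p)\circ\mathcal Z_l(m_l(p),\bar p_l/p_l)\subseteq\mathcal U.$$
IIA, STC and (10) give $\min\{\bar p_l/p_l,\,1/g_l(m_l(p))\}=1$, which is (11).

It remains to show that (11) has at most one solution. We follow the scaling argument of [7]. If $p\ne p'$ are solutions, we may assume that $\alpha=p'_l/p_l=\max_kp'_k/p_k>1$. Then $p_l<\bar p_l$, so $g_l(m_l(p))=1$. The odds of $M_{kl}(p)$ are
$$\frac{V_{kl}p_l}{\sigma_k+\sum_{j\ne l}V_{kj}p_j}.$$
Passing to $p'$ multiplies the numerator by $\alpha$ and the denominator by less than $\alpha$. Thus $m_l(p')\ge t*m_l(p)$ for some $t>1$. Hence $g_l(m_l(p'))>1$, a contradiction. ■

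### C. Networks With Two Interferers

The acceptance sets of different users are linked. If user $l$ lowers its power, user $j$ benefits, and it can pass on part of this benefit by lowering its own power.

For $j\ne l$, $a\in A_l$, $b\in A_j$ and $k\ne j,l$, put
$$\xi_k=\frac{b_k+a_kb_l}{1-a_jb_l},\qquad \eta_k=\frac{b_k}{1-a_j}.\tag{12}$$

*Lemma 5:* Let $a\in\Lambda_l$ and $b\in\Lambda_j$, with $a_j>0$ and $a+b<\mathbf 1$. Below, $a'_l=0$, $a'_j=a_j-\delta$, and $k$ ranges over $\mathcal K\setminus\{j,l\}$.

1. If $0\le\delta\le a_j$ and $a'_k=a_k+\delta\min\{\xi_k,\ b_k/(1-a_j+\delta)\}$, then $a'\in\Lambda_l$.
2. Suppose that $a\in E_l$, $b\in E_j$, and $\xi_k>\eta_k$ for all $k$. If $\delta<0$ is close to zero and $a'_k=a_k+\delta\xi_k$, then $a'\in E_l$.

*Proof:* In both parts $a'\in A_l$. Consider the linear network
$$J(p)=\mathbf 1-a-b+ap_l+bp_j.\tag{13}$$
In part 1, take $\bar p=\mathbf 1$. In part 2, raise $\bar p_l$ and $\bar p_j$ to $2$. At $p=\mathbf 1$ we have $m_l=a$ and $m_j=b$, and all other columns vanish. So $\varphi(\mathcal U)=\mathbf 1$ by Theorem 3.

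Let $D(t)=(1-t)(1-a_j+\delta)+t(1-a_jb_l)$, and choose the powers
$$p_j=1-\frac{\delta(1-t)}{D(t)},\qquad p_l=t(1-b_l+b_lp_j),\qquad p_k=1.$$
Substitution in (13) gives
$$\gamma_l=t,\qquad\frac1{\gamma_j}=1-(1-t)a'_j,\qquad\frac1{\gamma_k}=1-(1-t)\big(a_k+\delta r_k(t)\big),\tag{14}$$
where $r_k(t)=(b_k+a_kb_lt)/D(t)$. Hence $\gamma\ge z^{a'}(t)$ provided that
$$(1-t)\big(a_k+\delta r_k(t)-a'_k\big)\ge0\quad\text{for all }k.\tag{15}$$
The function $r_k$ is fractional linear, so it is monotone where $D>0$. Also, $r_k(1)=\xi_k$ and $r_k(0)=b_k/(1-a_j+\delta)$.

In part 1, let $0<t\le1$. The powers are feasible because $D(t)>\delta(1-t)\ge0$, and (15) holds by monotonicity. So $\mathcal Z_l(a',1)\subseteq\mathcal U$, and IIA gives $a'\in\Lambda_l$.

In part 2, choose $T>1$ close to one and $|\delta|$ small. Then $D>0$ on $[0,T]$, the powers are feasible for $0<t\le T$, and $r_k(0)<r_k(1)$. Since $r_k$ is increasing and $\delta<0$, (15) holds on both sides of $t=1$. So $\mathcal Z_l(a',T)\subseteq\mathcal U$. IIA and (10) give $g_l(a')=1$. ■

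The next lemma lets us disregard vectors with zero components.

*Lemma 6:* Let user $l$ yield. Let $h:A_l\to\mathbb R$ be continuous, strictly increasing in each $a_k$ with $k\ne l$, and zero on $E_l$. Then $\Lambda_l=\{h\le0\}$.

*Proof:* Each orbit $t\mapsto t*a$ in $A_l^+$ meets $E_l$ once, and $h$ increases along it. So the two sets agree on $A_l^+$. Both contain $0$. Now let $a\ne0$.

If $h(a)\le0$ and $t<1$, then $t*a$ lies below a point of $A_l^+$ at which $h<0$. So $tg_l(a)\le1$, and letting $t\to1$ gives $a\in\Lambda_l$.

Conversely, let $a\in\Lambda_l$ and $a_j>0$. Every sufficiently small $b\in A_j^+$ lies in $\Lambda_j$. Lemma 5.1 then gives points of $\Lambda_l\cap A_l^+$ converging to $a$. Hence $h(a)\le0$. ■

## V. Classification for Linear Interference

### A. Shape of the Acceptance Sets

In this subsection $K\ge3$. For $a\in A_l^+$ and $j\ne l$, define the open box
$$B_j(a)=\{b\in A_j^+:a+b<\mathbf 1\}.$$
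As $b$ tends to its upper corner, that is, $b_l\to1$ and $b_k\to1-a_k$ for $k\ne j,l$, we have
$$\xi_k\to\frac1{1-a_j},\qquad\eta_k\to\frac{1-a_k}{1-a_j}.\tag{16}$$
The part of the box on which $\xi_k>\eta_k$ for all $k\ne j,l$ is
$$\Omega_j(a)=\Big\{b\in B_j(a):b_k<\frac{a_k(1-a_j)}{a_j}\cdot\frac{b_l}{1-b_l}\ \text{ for all }k\ne j,l\Big\}.\tag{17}$$

*Definition 5:* User $j\ne l$ is *free* at $a\in E_l$ if $B_j(a)\subseteq\Lambda_j$, and *bound* at $a$ otherwise. The point $a$ is *exceptional* if all users $j\ne l$ are free at $a$.

Let $H_l(w)=\{x:x_l=0,\ w^Tx=w_l\}$. This affine hyperplane of $\mathbb R^{K-1}$ determines $w$ up to a factor.

*Lemma 7:* Let $j$ be bound at $a\in E_l$. Then there is a $w>0$ with the following properties.

1. $E_l$ coincides with $H_l(w)$ near $a$.
2. $E_j\cap\Omega_j(a)$ is a nonempty open subset of $H_j(w)$.
3. Every user $i$ that is free at $a$ satisfies
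$$w_i(1-a_i)\ge\sum_{k\ne i,l}w_k(1-a_k).\tag{18}$$

*Proof:* Some $b\in B_j(a)$ has $g_j(b)>1$. After increasing $b_l$, we may assume that $b\in\Omega_j(a)$. By (17), $\Omega_j(a)$ is connected and contains points arbitrarily close to $0$, where $g_j<1$. So it contains a point $b^*\in E_j$.

Let $g_l$ be differentiable at $x\in E_l$. Put $n_k=\partial g_l(x)/\partial x_k\ge0$ for $k\ne l$, and $n_l=\sum_{k\ne l}n_kx_k$. By homogeneity the gradient is nonzero, so $n_l>0$. By construction, $x\in H_l(n)$.

For $b\in E_j\cap\Omega_j(x)$, Lemma 5.2 provides a segment in $E_l$ that starts at $x$. Differentiating $g_l$ along it gives
$$n_j(1-x_jb_l)=\sum_{k\ne j,l}n_k(b_k+x_kb_l).$$
By the definition of $n_l$, this says $n^Tb=n_j$. Thus
$$E_j\cap\Omega_j(x)\subseteq H_j(n).\tag{19}$$

Choose open neighborhoods $X$ of $a$ and $Y$ of $b^*$ such that $Y\subseteq\Omega_j(x)$ for all $x\in X$. By (F1), $E_j\cap Y$ is a manifold of dimension $K-2$, so it lies in at most one hyperplane. By (19), the vectors $n$ at all points of differentiability in $E_l\cap X$ are therefore multiples of one vector $w\ge0$. These points lie on $H_l(w)$, and (F2) gives $E_l\cap X\subseteq H_l(w)$.

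Every $b\in\Omega_j(a)$ lies in $\Omega_j(x)$ for $x$ near $a$. So (19) also gives $E_j\cap\Omega_j(a)\subseteq H_j(w)$. Parts 1 and 2 follow by invariance of domain.

Near $a$, every point of $\Lambda_l$ lies below a nearby point of $E_l$, and so it satisfies $w^Tx\le w_l$. Apply Lemma 5.1 with any $i\ne l$ in place of $j$, and let $\delta\to0$. This gives
$$w_i\ge\sum_{k\ne i,l}w_k\min\{\xi_k,\eta_k\}\qquad\text{for all }b\in B_i(a)\cap\Lambda_i.\tag{20}$$
We know that $w_l>0$ and $w_j=w^Tb^*>0$. Taking a small positive $b$ in (20) shows that all other $w_i$ are positive. If $i$ is free at $a$, then (16) and (20) give (18). ■

*Lemma 8:* Suppose that $E_l$ contains an exceptional point. Then $K=3$, and $\varphi=\psi^{l,\kappa}$ for some $\kappa\in(0,1)$.

*Proof: Step 1: $K=3$.* Let $a$ be exceptional, and fix $b^{(j)}\in B_j(a)$ for every $j\ne l$. Apply Lemma 5.1 successively for all $j\ne l$, with $b=b^{(j)}$ and $\delta=\epsilon(1-a_j)$. For small $\epsilon$, the intermediate points stay near $a$, so the hypotheses remain valid. The final point $a'\in\Lambda_l$ satisfies, for $k\ne l$,
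$$a'_k-a_k=\epsilon\Big[\sum_{j\ne k,l}(1-a_j)\min\{\xi_k^{(j)},\eta_k^{(j)}\}-(1-a_k)\Big]+o(\epsilon),$$
where the superscript refers to the pair $(a,b^{(j)})$. By (16), the bracket tends to $(K-3)(1-a_k)$ as the $b^{(j)}$ approach the upper corners. For $K\ge4$, a suitable choice of the $b^{(j)}$, and then of $\epsilon$, contradicts (F3).

*Step 2: Every point of $E_l$ is exceptional.* Write $\mathcal K=\{l,j,k\}$, and let $a^0$ be exceptional. Suppose that one of the other two users, say $j$, is bound at some point of $E_l$. Put
$$\mu=\inf\{b_k:b\in A_j^+,\ g_j(b)>1\}<1.$$
Then $j$ is bound at $a\in E_l$ exactly when $a_k<1-\mu$. In particular, $1-\mu\le a^0_k$, so $\mu>0$. Since $E_l$ is connected, it contains a point $a$ with
$$\frac{1-\mu}2<a_k<1-\mu.\tag{21}$$
By (F3), $a_j\ge a^0_j$. Hence $B_k(a)\subseteq B_k(a^0)$, and $k$ is free at $a$. Let $w$ be given by Lemma 7 at $a$.

Take $0<\mu'<\mu<\mu''<1$. For $b_l$ close to one, we have $g_j\le1$ at $b_k=\mu'$ and $g_j>1$ at $b_k=\mu''$. By continuity, $E_j$ therefore accumulates at $(b_l,b_k)=(1,\mu)$. By (17) and (21), the nearby points of $E_j$ lie in $\Omega_j(a)$, and hence in $H_j(w)$. So $w_j=w_l+\mu w_k$. Now (18) and $w^Ta=w_l$ give
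$$w_k(1-a_k)\ge w_j(1-a_j)=w_j-w_l+w_ka_k=w_k(\mu+a_k).$$
This contradicts (21).

*Step 3: Identification of the rule.* Let $a\in E_l$. Apply Lemma 5.1 with a fixed $\delta\in(0,a_j)$, and let $b$ tend to the upper corner of $B_j(a)$. The limit point satisfies
$$1-a'_k=\frac{(1-a_k)(1-a_j)}{1-a'_j}.$$
The same can be done with $j$ and $k$ exchanged. By continuity, $g_l\le1$ on the whole arc $\{x\in A_l^+:\pi(x)=\pi(a)\}$.

If some $\tilde a\in E_l$ had $\pi(\tilde a)>\pi(a)$, then $t*\tilde a$ would lie on this arc for some $t>1$, although $g_l(t*\tilde a)=t$. So $\pi$ has a constant value $\kappa$ on $E_l$. Lemma 6 gives $\Lambda_l=\{\pi\ge\kappa\}$.

Consequently $E_l$ contains points with arbitrarily small $a_k$. User $j$ is free at all of them, so $A_j^+\subseteq\Lambda_j$, and thus $\Lambda_j=A_j$. Likewise $\Lambda_k=A_k$. These are the acceptance sets of $\psi^{l,\kappa}$, so $\varphi=\psi^{l,\kappa}$ by Theorem 3. ■

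### B. The Complete List of Solutions

*Theorem 4:* The admissible solutions on $\mathcal D_{\rm lin}$ are exactly

1. the weighted Nash solutions $\varphi^w$ with $w>0$;
2. full power $\varphi^{\rm full}$;
3. for $K=3$ only, the protection rules $\psi^{l,\kappa}$ with $l\in\mathcal K$ and $0<\kappa<1$.

For $K=2$, we have $\varphi^{\rm full}=\varphi^{\rm PF}$. For $K\ge3$, full power differs from every $\varphi^w$.

*Proof:* These rules are admissible by Theorem 2. Normalize all weight vectors to have sum one. By (6), the acceptance sets of $\varphi^w$ are $\{a\in A_l:w^Ta\le w_l\}$. Such a set equals $A_l$ exactly when $w_l\ge1/2$. This proves the last two statements.

Now let $\varphi$ be admissible. If no user yields, then $\varphi=\varphi^{\rm full}$ by Theorem 3. So assume that some user $l$ yields.

First let $\mathcal K=\{l,j\}$. If $j$ also yields, consider (13) with $a\in E_l$, $b\in E_j$ and $\bar p=(2,2)$. Theorem 3 selects $p=\mathbf 1$. Since $\gamma(\bar p)>\gamma(\mathbf 1)$, this violates Pareto optimality. Hence $\Lambda_j=A_j$, and $\Lambda_l=\{a_j\le\theta\}$ for some $\theta\in(0,1)$. Thus $\varphi=\varphi^w$ with $w_l/w_j=\theta$.

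Next let $K\ge3$. By Lemma 8, we may assume that no user has an exceptional point. For every yielding user $i$, the set $E_i$ is connected, and by Lemma 7 it is locally a hyperplane. So it lies in a single hyperplane $H_i(w^{(i)})$ with $w^{(i)}>0$. Lemma 6 gives
$$\Lambda_i=\{a\in A_i:(w^{(i)})^Ta\le w^{(i)}_i\},\qquad w^{(i)}_i<\tfrac12.\tag{22}$$
Lemma 7.2 gives the following implication:
$$j\text{ is bound at a point of }E_i\ \Longrightarrow\ j\text{ yields and }w^{(j)}=w^{(i)}.\tag{23}$$

Put $w=w^{(l)}$, and suppose that $j\ne l$ is free at all points of $E_l$. As $a$ ranges over $E_l$, the numbers $\nu_k=w_k(1-a_k)$, $k\ne l$, take all values with
$$0<\nu_k<w_k,\qquad\sum_{k\ne l}\nu_k=1-2w_l.$$
By (18), $\sum_{k\ne j,l}\nu_k\le\frac12-w_l$. Taking the supremum of the left side gives
$$\min\{1-w_j-w_l,\ 1-2w_l\}\le\tfrac12-w_l.$$
Since $w_l<1/2$, this forces $w_j\ge1/2$. By (23), every user $j$ with $w_j<1/2$ therefore yields and has $w^{(j)}=w$.

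At most one user $j$ has $w_j\ge1/2$. If this user yields, then some $k\ne j$ is bound at a point of $E_j$. Then (23) gives $w^{(j)}=w^{(k)}=w$, contradicting the inequality in (22). So $\Lambda_j=A_j$.

All acceptance sets now agree with those of $\varphi^w$, and Theorem 3 gives $\varphi=\varphi^w$. ■

*Corollary 1:* The solutions on $\mathcal D_{\rm lin}$ that satisfy WPO, SYM, IIA and STC are $\varphi^{\rm PF}$, $\varphi^{\rm full}$ and, for $K=3$ only, the rules $\psi^{l,\kappa}$ with $0<\kappa\le1/4$.

*Proof:* WPO follows from admissibility. Let $\mathcal U$ be symmetric. Relabeling the users gives a network with the same region, so $\gamma(\bar p)$ has equal components by Theorem 2. It is the only Pareto optimal point with this property. Thus an admissible solution satisfies SYM exactly when it selects full power on all symmetric regions.

The tangent cone of $\log\mathcal U$ at $\log\gamma(\bar p)$ has the extreme rays $m_l(\bar p)-e_l$, and it is invariant under permutations. Hence $m_l(\bar p)=r(\mathbf 1-e_l)$ for all $l$, with $0\le r<1/(K-1)$. Every such $r$ occurs for a network of identical users.

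By Theorem 3, SYM holds exactly when $r(\mathbf 1-e_l)\in\Lambda_l$ for all these $r$ and all $l$. For $\varphi^w$, this means $w_l\ge1/K$ for all $l$, so the weights are equal. For $\psi^{l,\kappa}$, it means $(1-r)^2\ge\kappa$ for all $r<1/2$. ■

*Remark 1:* Nonuniqueness does not depend on sparse coupling. By (6), full power differs from proportional fairness whenever a column of $M(\bar p)$ sums to more than one. For $K\ge3$, this also happens in fully coupled networks.

## VI. Extension to Log-Convex Interference Functions

Now let $\varphi$ be admissible on $\mathcal D_{\rm lc}$. The sets $\Lambda_l$ refer to its restriction to $\mathcal D_{\rm lin}$. The larger family allows regions to be shrunk on the logarithmic scale, which turns IIA into a local condition.

*Lemma 9:* Let $\mathcal W$ be the region of a smooth log-convex network in which all $J_k$ depend only on $p_l$, with $\gamma(\bar p)=\mathbf 1$ and $m_l(\bar p)=a$. Suppose that some $\mathcal U\in\mathcal D_{\rm lc}$ satisfies $\varphi(\mathcal U)=\mathbf 1$ and $\epsilon(a-e_l)\in\log\mathcal U$ for an $\epsilon>0$. Then $\varphi(\mathcal W)=\mathbf 1$.

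*Proof:* Let $\mathcal V\in\mathcal D_{\rm lc}$ and $c>0$. The set $\mathcal V^c=\{u^c:u\in\mathcal V\}$ belongs to $\mathcal D_{\rm lc}$: replace each $J_k(p)$ by $J_k(p^{1/c})^c$, and raise the limits to the power $c$. If $\varphi(\mathcal V)=\mathbf 1$ and $c\le1$, then $\mathcal V^c\subseteq\mathcal V$ by convexity of $\log\mathcal V$, so $\varphi(\mathcal V^c)=\mathbf 1$. By STC,
$$\varphi(\mathcal V^c)=\varphi(\mathcal V)^c\tag{24}$$
for all $\mathcal V$ and all $c\le1$. Applying this to $\mathcal V^{1/c}$ extends (24) to all positive exponents.

In the network defining $\mathcal W$, let $p\le\bar p$ and $\tau=\log(\bar p_l/p_l)$. Then $\log\gamma_l(p)=-\tau$. For $k\ne l$, log-convexity and the lower bound on $J_k$ give $\log\gamma_k(p)\le\min\{a_k\tau,C\}$ with a constant $C$. So there is a $\tau_0>0$ such that every point of $\log\mathcal W$ lies below a point of the segment from $0$ to $\tau_0(a-e_l)$.

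For $c=\epsilon/\tau_0$, this gives $\mathbf 1\in\mathcal W^c\subseteq\mathcal U$. IIA and (24) complete the proof. ■

*Theorem 5:* For every $K\ge2$, the admissible solutions on $\mathcal D_{\rm lc}$ are exactly the $\varphi^w$ and $\varphi^{\rm full}$. Those that satisfy all four axioms are $\varphi^{\rm PF}$ and $\varphi^{\rm full}$. These two coincide if and only if $K=2$.

*Proof:* We first exclude that $\varphi$ restricts to $\psi^{l,\kappa}$ on $\mathcal D_{\rm lin}$. In that case, take the network (13) with $a\in E_l$, $b\in B_j(a)$ and $\bar p=\mathbf 1$. Its outcome is $\mathbf 1$. For small $\delta>0$, define $a'\in A_l^+$ by $a'_j=a_j-\delta$ and $a'_k=a_k+\delta\xi_k$.

Let $0<\lambda<1$. Equation (14) at $t=e^{-\epsilon}$ shows that $\epsilon(\lambda a'-e_l)\in\log\mathcal U$ for small $\epsilon$. Lemma 9 with $\mathcal W=\mathcal Z_l(\lambda a',1)$ gives $\lambda a'\in\Lambda_l$. Letting $\lambda\to1$, we obtain $\pi(a')\ge\kappa=\pi(a)$. However,
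$$\frac{d}{d\delta}\pi(a')\Big|_{\delta=0}=1-a_k-\xi_k(1-a_j),$$
and by (16) this is negative for $b$ near the upper corner. This is a contradiction.

By Theorem 4, the restriction is therefore $\varphi^w$ or $\varphi^{\rm full}$. So $\Lambda_l=\{h_l\le0\}$, with $h_l(a)=w^Ta-w_l$ or $h_l\equiv-1$, respectively.

Consider any smooth log-convex network, scaled so that $\varphi(\mathcal U)=\gamma(p)=\mathbf 1$. Lowering $p_l$ shows that $\epsilon(\lambda m_l(p)-e_l)\in\log\mathcal U$ for $0<\lambda<1$ and small $\epsilon$. As above, Lemma 9 gives $h_l(m_l(p))\le0$.

Suppose that $p_l<\bar p_l$ and $h_l(m_l(p))<0$. Increase $p_l$ slightly to obtain a feasible $p'$ with $h_l(m_l(p'))<0$. Choose $a\in\Lambda_l$ with $a_k>M_{kl}(p')$ for all $k\ne l$. In every $J_k$, freeze all arguments except $p_l$ at their values in $p$, and impose the limits $p'$. The resulting region $\mathcal W\in\mathcal D_{\rm lc}$ satisfies $\gamma(p)\in\mathcal W\subseteq\mathcal U$, so $\varphi(\mathcal W)=\gamma(p)$.

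On the other hand, $\varphi(\mathcal Z_l(a,1))=\mathbf 1$, and $\epsilon(m_l(p')-e_l)\in\log\mathcal Z_l(a,1)$ for small $\epsilon$. Lemma 9, applied to $\mathcal W/\gamma(p')$, gives $\varphi(\mathcal W)=\gamma(p')\ne\gamma(p)$. This contradiction shows that $h_l(m_l(p))=0$ whenever $p_l<\bar p_l$.

For the restriction $\varphi^w$, we have proved (6). For $\varphi^{\rm full}$, we have proved $p=\bar p$. Together with Theorem 2, this gives the first statement.

Both $\varphi^{\rm PF}$ and $\varphi^{\rm full}$ commute with relabeling, so they satisfy SYM. Unequal weights violate SYM by Corollary 1. For $K=2$, (6) holds at $\bar p$ with equal weights. For $K\ge3$, the two solutions differ by Theorem 4. ■

## VII. Conclusion

On the regions of actual networks, the strength of Nash's axioms depends on the power constraint. They force proportional fairness for linear networks with a total power constraint, and for fully coupled noise-free linear networks with at least three users. With individual limits, they are also satisfied when nobody cooperates.

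Apart from three-user linear networks, this is the only ambiguity in the families studied here. On $\mathcal D_{\rm lin}$ with $K\ge4$, and on $\mathcal D_{\rm lc}$ with $K\ge3$, proportional fairness is the only solution of the four axioms that ever asks a user to reduce its power.

The completeness proofs use networks with one or two interferers, and all our models exclude self-interference. We have not determined the full list of solutions under individual limits when only fully coupled networks are admitted.

## Appendix: Proof of Lemma 2

Put $F_W(q)=\log\rho(\operatorname{diag}(e^q)W)$, so that $\log\mathcal S(W)=\{F_W\le0\}$. Since $F_W(q+c\mathbf 1)=F_W(q)+c$, it suffices to work on $Q=\{q:\sum_kq_k=0\}$. We must show that $F_W>0$ on $Q\setminus\{0\}$, and that $F_{C_t}\le F_W$ on $Q$ for small $t$.

*A quadratic lower bound.* For $q\in Q$, let $e^s$ with $s\in Q$ be the Perron vector of $\operatorname{diag}(e^q)W$. Then $F_W(q)=q_k+\log(We^s)_k-s_k$ for every $k$. Summing gives
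$$KF_W(q)=G(s):=\sum_k\log(We^s)_k.$$
We have $G(0)=0$ and $\nabla G(0)=\mathbf 1\perp Q$. The second derivative of $G$ in a direction $v$ is a sum of $K$ variances of the entries of $v$. The $k$th variance has positive weights on the support of row $k$ of $W$. Under our assumptions, the sum vanishes only for constant $v$. So the Hessian of $G$ is positive definite on $Q$.

Moreover, $s$ is continuous in $q$, and $q$ is a smooth function of $s$ that vanishes at $s=0$. For every $R$, there is therefore a $c_R>0$ such that
$$F_W(q)\ge c_R\|q\|^2\qquad(q\in Q,\ \|q\|\le R).\tag{25}$$
This proves the first claim.

*Large $q$.* Let $y(q)$ be the mean of the two largest entries of $q$ if $\chi=0$, and the largest entry if $\chi=1$. On $Q$ we have $y(q)\ge c\|q\|$ for some $c>0$. For $\chi=0$, this uses $K\ge3$. Let $\omega$ be the smallest positive entry of $W$. A principal submatrix of size two or one gives
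$$F_W(q)\ge y(q)+\log\omega.$$

The spectral radius of a nonnegative $K\times K$ matrix is at most $K$ times the largest geometric mean of its entries along a simple cycle. This follows by counting paths in powers of the matrix. For $\operatorname{diag}(e^q)C_t$, the cycle of $P$ has mean at most one. Every other simple cycle uses an entry of $C_t$ that is at most $t$, so its mean is at most $t^{1/K}e^{y(q)}$. Thus
$$F_{C_t}(q)\le\log K+\max\{0,\ y(q)+K^{-1}\log t\}.$$
If $Kt^{1/K}\le\omega$, it follows that $F_{C_t}(q)\le F_W(q)$ whenever $y(q)\ge\log(K/\omega)$. The remaining $q\in Q$ lie in a ball whose radius $R$ does not depend on $t$.

*Bounded $q$.* The matrix $C_t$ is irreducible for all $t\in[0,1)$, including $C_0=P$. So the Perron root is simple, and $F_{C_t}(q)$ is smooth in $(t,q)$ up to $t=0$. Since $F_{C_0}=0$ on $Q$, the Hessian of $F_{C_t}$ along $Q$ is $O(t)$, uniformly on the ball.

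Double stochasticity gives $F_{C_t}(0)=0$ and $\nabla F_{C_t}(0)=\mathbf 1/K\perp Q$. Hence $F_{C_t}(q)\le Ct\|q\|^2$ on the ball, for a constant $C$ and small $t$. By (25), this is at most $F_W(q)$ once $Ct\le c_R$. ■
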